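\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\bproof}{\noindent Proof.\quad}
\newcommand{\fproof}{\hfill$\square$\bigskip}

\begin{document}

\title{A financial market with L\'evy local time drift and delay:\\ the threshold $1/4$ for arbitrage}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the market of Agram and \O ksendal, the drift of the risky asset contains the local time of a process $Y$ at a level $y$, and the trader's information is delayed. We determine how singular this drift may be before the delay stops preventing arbitrage. The coefficients are constant, and $Y$ is a square integrable L\'evy martingale of unbounded variation which starts at $0$ and has local times.

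Let $\ell(t)$ be the mean local time at $0$. If $\ell(t)=O(t^{1/4})$ as $t\to0$, then every positive delay excludes arbitrage, and for $y\neq0$ the maximal logarithmic utility is finite. This rate cannot be improved. For every regular gauge $f$ which is not $O(t^{1/4})$, we construct a process with $\ell=O(f)$ for which a deterministic portfolio collects the whole local time without risk. Thus, with jumps, arbitrage can survive every delay.

We also give sharp bounds in terms of the Hausdorff dimension $D$ of the zero set of $Y$. Under delay, no arbitrage can be confined to time sets of dimension below $\min(4D,1)$, and for each $D\in(0,1/4)$ some process attains the dimension $4D$. For $D>1/4$ and $y\ne0$ we find the exact asymptotics of the value as the delay vanishes. Its possible upper blow-up exponents form the interval $[1-D,1/(4D)]$.
\end{abstract}

\section{Introduction}

A local time term in the drift of an asset price creates arbitrage: one holds the asset only on the null set of times where the local time grows. This goes back to Karatzas \& Shreve \cite{KS}, and Jarrow \& Protter \cite{JP} related it to the actions of a large trader. For recent work on diffusion models, see Buckner \textit{et al} \cite{BDH} and Anagnostakis \textit{et al} \cite{ACU}.

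Such a strategy seems to require up-to-date information. Agram \& \O ksendal \cite{AO} therefore studied a trader whose information is delayed by $\theta>0$, and they let the local time be that of a process with jumps. They concluded that every delay removes the arbitrage and makes the logarithmic value finite. For Brownian local time they found that the value grows like $\theta^{-1/2}$ as $\theta\to0$. The aim of the present paper is to find how far these conclusions extend.

We use the model of \cite{AO} with time-independent coefficients. Let $B$ be a Brownian motion and $N$ an independent Poisson random measure with L\'evy measure $\nu$ on $\RR_0=\RR\setminus\{0\}$. Write $\widetilde N$ for the compensated measure and $\{\cF_t\}$ for the augmented filtration of $(B,N)$. Put
\begin{equation}
Y(t)=\phi B(t)+\int_0^t\!\int_{\RR_0}\psi(\zeta)\widetilde N(ds,d\zeta),\qquad \phi\in\RR,\quad\psi\in L^2(\nu).
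\end{equation}
We call $Y$ a \emph{driver} if its paths have unbounded variation and the point $0$ is regular for itself. A driver has a continuous local time $L_t(x)$ at each level $x$. Fix a level $y$ and a horizon $T>0$, and write $L_t=L_t(y)$. Two assets are traded:
\begin{itemize}
\item a bank account, with price $S_0(t)=1$;
\item a stock, with $S(0)>0$ and
\begin{equation}
dS(t)=S(t^-)\Big[\mu\,dt+\alpha\,dL_t+\sigma\,dB(t)+\int_{\RR_0}\gamma(\zeta)\widetilde N(dt,d\zeta)\Big].
\end{equation}
\end{itemize}
Throughout, $\mu\in\RR$, $\alpha>0$, $\sigma>0$ and the nonnegative function $\gamma\in L^2(\nu)$ are arbitrary.

As in \cite{AO}, a portfolio $u(t)$ is the fraction of wealth held in the stock. The wealth $X=X^u$ solves $dX(t)=X(t^-)u(t)\,dS(t)/S(t^-)$ with $X(0)=1$. We write $u\in\mathcal A_\theta$ if $u$ is predictable for the delayed filtration $\mathcal G_t=\cF_{(t-\theta)^+}$, if $1+u(t)\gamma(\zeta)>0$, and if
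\[
\EE\Big[\int_0^Tu^2(t)\,dt+\int_0^T|u(t)|\,dL_t\Big]<\infty .
\]
An \emph{arbitrage} is a portfolio $u\in\mathcal A_\theta$ with $X^u(T)\geq1$ a.s.\ and $P(X^u(T)>1)>0$. The \emph{value} is
\[
V(\theta)=\sup_{u\in\mathcal A_\theta}\EE[\ln X^u(T)].
\]
We measure the singularity of the drift by
\begin{equation}
\ell(t)=\EE[L_t(0)],\qquad D=\sup\{d\geq0:\ \ell(t)=O(t^d)\text{ as }t\to0\}.
\end{equation}
The number $D$ is the Hausdorff dimension of the zero set of $Y$. It lies in $[0,1/2]$ and equals $1/2$ for Brownian motion.

\begin{problem}
Find the weakest bound on $\ell$ which guarantees that a delay removes arbitrage. When it holds, find how fast $V(\theta)$ can grow. When it fails, find how small the set of trading times of an arbitrage can be.
\end{problem}

\noindent We obtain the following answers.
\begin{itemize}
\item If $\ell(t)=O(t^{1/4})$, there is no arbitrage for any $\theta>0$, and $V(\theta)<\infty$ when $y\neq0$ (Theorem \ref{thm:viable}).
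\item If $t^{1/4}$ is replaced by any regular gauge which is not $O(t^{1/4})$, this fails, and there can even be a deterministic arbitrage at every level (Theorem \ref{thm:example}).
\item Under delay, an arbitrage cannot be confined to time sets of dimension below $\min(4D,1)$. For each $D\in(0,1/4)$ this bound is attained by some driver (Theorem \ref{thm:dim}).
\item For $D>1/4$ and $y\neq0$, the possible values of $\limsup_{\theta\to0}\ln V(\theta)/\ln(1/\theta)$ form exactly the interval $[1-D,1/(4D)]$ (Theorems \ref{thm:asymp} and \ref{thm:region}).
\end{itemize}

The first answer rests on a density estimate for L\'evy processes. If $\ell(t)=O(t^d)$ with $d\geq1/4$, then for small $t$ the density of $Y(t)$ exists and is at most $Ct^{-1/(4d)}$ (Theorem \ref{thm:density}). No symmetry or scaling is assumed. The criteria for densities of Hartman \& Wintner \cite{HW}, Kallenberg \cite{Ka} and Knopova \& Schilling \cite{KnS} start from the real part of the characteristic exponent or from the L\'evy measure. The sharp bounds of Grzywny \& Szczypkowski \cite{GS} are equivalent to a weak scaling condition. Local time depends also on the imaginary part of the exponent, and we know of no earlier result which identifies the threshold $1/4$ or the exponents $1/(4D)$ and $4D$.

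Our examples use lacunary L\'evy measures. This way of producing singular laws with paths of unbounded variation is due to Orey \cite{O}. It is also classical that the potential measures can have densities when the transition laws do not; see Sato \cite[Section 41]{S}. What we add is an optimal control of the local time.

Here is an informal explanation of the number $1/4$. Downward jumps of size $a$ at rate $a^{-2}$ keep the process on a lattice, which the compensator moves at the known speed $1/a$. The possible times of a visit to $y$ are then known in advance, unless the smaller jumps blur the lattice. To do so they need a variance of order $a^2$ per unit time. Noise of that size dominates the motion of the lattice up to time $a^4$, and by then the local time is of order $a$.

\begin{remark}\rm
Our results correct two points in \cite{AO}. We use the numbering of the version dated 21 August 2020.

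(i) Theorem 3.2 of \cite{AO} assumes that the conditional Donsker delta function is square integrable. Theorem 3.4 there states finiteness and absence of arbitrage for every delay without repeating this assumption. The relevant bound is Lemma 2.2 of \cite{AO}, whose proof uses $\cos z-1\leq-z^2/2$, while the true inequality is the opposite one. Theorem \ref{thm:example} shows that, with jumps, the conclusion can fail.

(ii) The condition $y\neq0$ cannot be dropped. For $Y=B$, $\nu=0$ and $y=0$, the deterministic portfolio $\alpha\sigma^{-2}(2\pi t)^{-1/2}1_{[\epsilon,\theta\wedge T]}(t)$ has expected utility $\frac{\alpha^2}{4\pi\sigma^2}\ln(1/\epsilon)+O(1)$. The finite value in Theorem 5.1 of \cite{AO} arises from using $(2\pi\theta)^{-1/2}$ in place of $(2\pi t)^{-1/2}$ for $t<\theta$.
\end{remark}

\section{Preliminaries}

The standard facts (A1)--(A4) on L\'evy processes which we use are stated in the Appendix. Let $\Pi$ be the L\'evy measure of the driver $Y$, and let $v=\EE[Y(1)^2]$. Then $\EE[e^{i\xi Y(t)}]=e^{-t\Psi(\xi)}$, where
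\[
\Psi(\xi)=\tfrac12\phi^2\xi^2+\int(1-e^{i\xi x}+i\xi x)\,\Pi(dx),\qquad R(\xi):=\operatorname{Re}\Psi(\xi)\leq\tfrac12v\xi^2 .
\]
The letters $c,C$ denote positive constants which may depend on the market and may change from line to line. Hausdorff dimension is written $\dim$.

\subsection{The mean local time}

Put $g(t,x)=\EE[L_t(x)]$, and let $g(dt,x)$ be the corresponding measure in time. By (A1), its Laplace transform is continuous in $x$. Since $g$ is continuous and nondecreasing in $t$, the continuity theorem for Laplace transforms shows that $g$ is jointly continuous. Moreover,
\begin{equation}\label{occ}
g(dt,x)\,dx=P(Y(t)\in dx)\,dt,\qquad g(t,x)\leq\ell(t).
\end{equation}
The first relation follows from (A1), and the second from the strong Markov property at the first visit to $x$. Hence
\begin{equation}\label{small}
\int_0^tP(|Y(s)|\leq h)\,ds\leq2h\,\ell(t),\qquad h>0.
\end{equation}
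For $h=2\EE|Y(t)|$ the integrand is at least $1/2$, because $|Y|$ is a submartingale. This gives
\begin{equation}\label{mean}
\ell(t)\,\EE|Y(t)|\geq t/8 .
\end{equation}
In particular $\ell(t)\geq c\sqrt t$, so $D\leq1/2$.

\begin{lemma}\label{lem:proj}
Let $s\geq0$, and let $H\geq0$ be $\cF_s\otimes\mathcal B(\RR_+)$-measurable. Then
\[
\EE\Big[\int_s^\infty H(t)\,dL_t\Big]=\EE\Big[\int_0^\infty H(s+t)\,g(dt,y-Y(s))\Big].
\]
Moreover, $\EE[L_T]>0$ at every level $y$.
\end{lemma}

\bproof By (A1), \eqref{occ} and the independence of increments,
\[
\EE[L_{s+t}-L_s|\cF_s]=\lim_{\epsilon\to0}\frac1{2\epsilon}\int_{y-\epsilon}^{y+\epsilon}g(t,x-Y(s))\,dx=g(t,y-Y(s)).
\]
The formula follows by a monotone class argument. It gives $\EE[L_T]\geq\EE[g(T/2,y-Y(T/2))]$. This is positive by (A3), since $g(T/2,\cdot)$ is continuous and positive at $0$.
\fproof

The lemma applies to portfolios because the restriction of $u\in\mathcal A_\theta$ to times $t\leq s+\theta$ is $\cF_s\otimes\mathcal B(\RR_+)$-measurable.

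\subsection{The wealth process}

The Dol\'eans-Dade formula gives
\begin{align}\label{wealth}
\ln X(t)={}&\int_0^t\big(\mu u-\tfrac12\sigma^2u^2\big)ds+\alpha\int_0^tu\,dL+\sigma\int_0^tu\,dB\nonumber\\
&+\int_0^t\!\int_{\RR_0}u\gamma\,\widetilde N(ds,d\zeta)-\int_0^t\!\int_{\RR_0}\{u\gamma-\ln(1+u\gamma)\}N(ds,d\zeta).
\end{align}
If $u=0$ almost everywhere for $dt\times dP$, only the local time term remains:
\begin{equation}\label{null}
X(t)=\exp\Big(\alpha\int_0^tu\,dL\Big).
\end{equation}

\section{Absence of arbitrage and finite value under delayed information}

We begin by reducing the question of arbitrage to one about the law of $Y$. The first step of the proof is related to the work of Monrad \cite{M} on absolute continuity of hitting times. Working backwards from the last trading period is a familiar device; compare Cheridito \cite{Ch}.

\begin{lemma}\label{lem:NA}
For a driver $Y$ the following are equivalent.
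\begin{itemize}
\item[(a)] The law of $Y(t)$ is absolutely continuous for every $t>0$.
\item[(b)] For every level $y$ and every $\theta>0$ there is no arbitrage.
\item[(c)] There is no deterministic arbitrage at any level.
\end{itemize}
\end{lemma}

\bproof Assume (a). Let $s>0$ and let $A\subset(s,\infty)$ be a Borel null set. By \eqref{occ}, $g(A-s,z)=0$ for almost every $z$. Lemma \ref{lem:proj} then gives $g(A,x)=\EE[g(A-s,x-Y(s))]=0$ for every $x$. Letting $s\to0$, we get
\begin{equation}\label{ac}
g(dt,x)\ll dt\quad\text{for every }x.
\end{equation}

Suppose that $X^u(b)\geq1$ a.s.\ for some $b\in(0,T]$, and put $a=(b-\theta)^+$. We claim that $u=0$ on $(a,b]$, almost everywhere for $dt\times dP$. If not, there are $a'\in(a,b)$ and $n\geq1$ such that the event
\[
F=\Big\{\frac1n\leq\int_{a'}^bu^2dt\leq n\Big\}\in\cF_a
\]
has positive probability. Put $\bar u=u1_F1_{(a',b]}$ and, for $m\geq1$,
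\[
\frac{dQ_m}{dP}=\exp\Big(-m\int\bar u\,dB-\frac{m^2}2\int\bar u^2dt\Big),\qquad B_m(t)=B(t)+m\int_0^t\bar u\,ds.
\]
By Girsanov's theorem, $(B_m,N)$ has under $Q_m$ the law of $(B,N)$ under $P$. Also $B_m=B$ on $[0,a']$, and $u$ is determined up to time $b$ by the paths on $[0,a]$. Substituting $dB=dB_m-m\bar u\,dt$ in \eqref{wealth}, we find
\begin{equation}\label{shift}
\ln X(b)=\Xi_m+\alpha\int\bar u\,dL-m\sigma\int\bar u^2dt,
\end{equation}
where the $Q_m$-law of $\Xi_m$ does not depend on $m$.

If $\phi=0$, the $Q_m$-law of $\int\bar u\,dL$ does not depend on $m$ either. If $\phi\neq0$ and $t\geq a'$, then under $Q_m$ the conditional density of $Y(t)$ given $\cF_a$ is at most $C_0=(2\pi\phi^2(a'-a))^{-1/2}$. This is because the added drift is $\cF_a$-measurable. By (A1) and Fatou's lemma, $\EE_{Q_m}[L_t-L_s|\cF_a]\leq C_0(t-s)$ for $a'\leq s<t$. Hence $\EE_{Q_m}[\int|\bar u|\,dL]\leq C_0\sqrt{nT}$.

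In both cases the laws of the first two terms on the right of \eqref{shift} are tight. The last term is at most $-m\sigma/n$ on $F$, and $Q_m(F)=P(F)$. So $Q_m(X(b)<1)>0$ for large $m$. As $Q_m$ is equivalent to $P$, this is a contradiction, and the claim follows.

By the claim, \eqref{ac} and Lemma \ref{lem:proj}, we also have $\int_a^b|u|\,dL=0$. Thus $X(a)=X(b)\geq1$. Starting at $b=T$, we reach $X(T)=X(0)=1$ in finitely many steps. This proves (b).

Clearly (b) implies (c). Assume (c), and let $A\subset[0,T]$ be a Borel null set. Then \eqref{null} with $u=1_A$ shows that $g(A,y)=0$ for every $y$. By \eqref{occ}, the measure $P(Y(t)\in dx)\,dt$ is absolutely continuous on $[0,T]\times\RR$. So $Y(t)$ has a density for almost every $t\leq T$, and by convolution for every $t>0$.
\fproof

\subsection{From local time to transition densities}

The next lemma contains the main idea. A bound on $\ell$ allows the small jumps to have little variance only if the larger jumps are frequent, and frequent jumps also damp the characteristic function. The use of Jensen's inequality below is taken from Esseen's proof \cite{E} of the Kolmogorov--Rogozin inequality.

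\begin{lemma}\label{lem:layers}
Suppose that $\phi=0$ and $\ell(t)=O(t^d)$, where $0<d\leq1/2$. Put $\eta=\frac1{2d}-1$. There is a sequence $w_0\geq w_1\geq\dots$ tending to $0$, with $w_j\geq c2^{-\eta j}$, such that for all $t>0$ and $M\in(0,\infty]$,
\begin{equation}\label{layers}
\int_{|\xi|\leq M}e^{-tR(\xi)}d\xi\leq\frac C{\sqrt t}+C\sum_{j\geq1}\min\Big(M,\frac1{w_{j+1}\sqrt t}\Big)\min\Big(1,\frac{w_{j-1}}{2^j\sqrt t}\Big).
\end{equation}
In particular $\eta>0$.
\end{lemma}

\bproof The measure $|x|\Pi(dx)$ is infinite, but finite outside each neighbourhood of $0$. Order the jumps by decreasing size, splitting atoms if necessary. We can then write $\Pi=\sum_{j\geq0}\Pi_j$, where
\[
\int|x|\,\Pi_j(dx)=2^j,\qquad \Pi_j\text{ is carried by }\{r_{j+1}\leq|x|\leq r_j\},
\]
and $\infty=r_0>r_1\geq r_2\geq\dots$ are positive and tend to $0$. Put $w_j^2=\sum_{i\geq j}\int x^2\,\Pi_i(dx)$.

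Estimating the layers $i\geq j$ in $L^2$ and the others in $L^1$ gives $\EE|Y(t)|\leq w_j\sqrt t+2^{j+1}t$. Choose $K\geq1$ with $\ell(t)\leq Kt^d$ on $(0,1]$. By \eqref{mean},
\[
t^{1-d}\leq8K(w_j\sqrt t+2^{j+1}t),\qquad t\leq1.
\]
For $t=(32K2^j)^{-1/d}$ we have $8K2^{j+1}t=t^{1-d}/2$. Hence $w_j\geq t^{1/2-d}/(16K)=c2^{-\eta j}$.

We now use $1-\cos z\geq z^2/3$ for $|z|\leq1$. On $|\xi|\leq1/r_1$ it gives $R(\xi)\geq w_1^2\xi^2/3$, which accounts for the first term in \eqref{layers}. Let $j\geq1$ and $1/r_j\leq\xi\leq1/r_{j+1}$. Then
\[
R(\xi)\geq\tfrac13w_{j+1}^2\xi^2+\int(1-\cos\xi x)\,\Pi_{j-1}(dx).
\]
The total mass $m$ of $\Pi_{j-1}$ is finite, and $m\geq4^{j-1}/w_{j-1}^2$ by the Cauchy--Schwarz inequality. Put $G(\xi)=1_{\{\xi\leq M\}}\exp(-tw_{j+1}^2\xi^2/3)$. By Jensen's inequality,
\[
1_{\{\xi\leq M\}}e^{-tR(\xi)}\leq\frac1m\int G(\xi)\,e^{-tm(1-\cos\xi x)}\,\Pi_{j-1}(dx).
\]
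Here $|x|\geq r_j$, so $\xi\geq1/|x|$. Since $G$ is nonincreasing on $\RR_+$,
\begin{align*}
\int_{1/|x|}^\infty G(\xi)e^{-tm(1-\cos\xi x)}d\xi
&\leq\sum_{k\geq1}\frac1{|x|}G\Big(\frac k{|x|}\Big)\int_{-\pi}^\pi e^{-tm(1-\cos z)}dz\\
&\leq C\min\big(1,(tm)^{-1/2}\big)\int_0^\infty G(\xi)\,d\xi .
\end{align*}
This is bounded by a constant times the $j$th term in \eqref{layers}. As $R$ is even, summing over $j$ completes the proof.
\fproof

\begin{theorem}\label{thm:density}
Let $Y$ be a driver with $\ell(t)=O(t^d)$, where $1/4\leq d\leq1/2$. Then $Y(t)$ has a density $p_t(x)$, jointly continuous on $(0,\infty)\times\RR$, and for $0<t\leq T$,
\begin{equation}\label{density}
\sup_xp_t(x)\leq\frac1{2\pi}\int_\RR e^{-tR(\xi)}d\xi\leq Ct^{-1/(4d)},\qquad p_t(x)\leq\frac C{x^2}\quad(x\neq0).
\end{equation}
\end{theorem}

\bproof The bound on the integral is clear if $\phi\neq0$. Let $\phi=0$, and apply Lemma \ref{lem:layers} with $M=\infty$. We have $0<\eta\leq1$ and $(1+\eta)/2=1/(4d)$. If $\eta<1$, the sum in \eqref{layers} is at most
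\[
Ct^{-1/2}\sum_{j\geq1}2^{\eta j}\min(1,2^{-j}t^{-1/2})\leq Ct^{-(1+\eta)/2}.
\]
If $\eta=1$, it is at most $t^{-1}\sum_j2^{-j}w_{j-1}/w_{j+1}$. This series converges, because $w_{j+1}\geq c2^{-j}$ gives the telescoping bound
\[
\frac{2^{-j}w_{j-1}}{w_{j+1}}=2^{-j}+\frac{2^{-j}}{w_{j+1}}(w_{j-1}-w_{j+1})\leq2^{-j}+C(w_{j-1}-w_{j+1}).
\]
Fourier inversion now gives the continuous density and the first estimate.

Finally, in $p_t(x)=\int p_{t/2}(z)p_{t/2}(x-z)\,dz$ one of $|z|$ and $|x-z|$ is at least $|x|/2$. Therefore
\[
p_t(x)\leq2\|p_{t/2}\|_\infty\,P\big(|Y(t/2)|\geq|x|/2\big)\leq\frac Ct\cdot\frac{vt}{x^2}.
\]
\fproof

\subsection{The case when $\ell(t)=O(t^{1/4})$}

These estimates lead to the first main result.

\begin{theorem}[No arbitrage and finite value]\label{thm:viable}
Let $Y$ be a driver with $\ell(t)=O(t^{1/4})$, and let $\theta>0$. Then there is no arbitrage at any level $y$. If $y\neq0$, then $V(\theta)<\infty$. In particular, this holds whenever $D>1/4$.
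\end{theorem}

\bproof The first assertion follows from Lemma \ref{lem:NA} and Theorem \ref{thm:density}. By \eqref{occ} and continuity, $g(dt,x)=p_t(x)\,dt$ for every $x$. Put
\[
\Lambda(t)=p_{t\wedge\theta}\big(y-Y((t-\theta)^+)\big).
\]
For $s<t\leq s+\theta$, the Chapman--Kolmogorov equation gives $\EE[p_{t-s}(y-Y(s))|\mathcal G_t]=\Lambda(t)$. Applying Lemma \ref{lem:proj} on the intervals $(k\theta,(k+1)\theta]$ to the positive and negative parts of $u\in\mathcal A_\theta$, we obtain $\EE[\int_0^Tu\,dL]=\EE[\int_0^Tu\Lambda\,dt]$. So \eqref{wealth} yields
\begin{equation}\label{perf}
\EE[\ln X^u(T)]=\EE\Big[\int_0^T\Big\{(\mu+\alpha\Lambda)u-\tfrac12\sigma^2u^2-\Gamma(u)\Big\}dt\Big],
\end{equation}
where $\Gamma(z)=\int\{z\gamma-\ln(1+z\gamma)\}\,d\nu\geq0$. Hence
\begin{equation}\label{upper}
V(\theta)\leq\frac1{2\sigma^2}\EE\Big[\int_0^T(\mu+\alpha\Lambda(t))^2dt\Big].
\end{equation}
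If $y\neq0$, then $\Lambda$ is bounded by \eqref{density}: it is at most $C/y^2$ for $t\leq\theta$, and at most $C/\theta$ afterwards.
\fproof

\section{Markets in which arbitrage survives every delay}

\begin{definition}
A \emph{regular gauge} is a nondecreasing function $f:(0,1]\to(0,\infty)$ such that $f(0+)=0$ and $f(t)/\sqrt t$ is nonincreasing.

A \emph{calendar} for the level $y$ is a deterministic Borel set $A\subset[0,T]$ of Lebesgue measure zero which almost surely contains $\{t\leq T:Y(t)=y\}$.
\end{definition}

If $A$ is a calendar and $m>0$, the portfolio $u=m1_A$ belongs to every $\mathcal A_\theta$. By \eqref{null}, its wealth is $X(t)=e^{m\alpha L_t}$. Since $\EE[L_T]>0$, it is an arbitrage, and letting $m\to\infty$ gives $V(\theta)=\infty$ for all $\theta$.

\subsection{A lacunary driver}\label{sec:constr}

Let $f$ be a regular gauge with $f(t)/\sqrt t\to\infty$ as $t\to0$. Put $v_1=1$. Given $v_n$, choose $t_n\in(0,1]$ and put $f_n=f(t_n)$. Let $a_n$ be the integer power of $2$ in $(v_nf_n/2,\,v_nf_n]$, and define
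\[
\lambda_n=v_n/a_n^2,\qquad v_{n+1}=t_n/f_n^2 .
\]
With the earlier choices fixed, $f_n$, $a_n$ and $v_{n+1}$ tend to $0$ with $t_n$. We take $t_n$ so small that $t_n\leq v_n^n$ and $v_{n+1}\leq v_n/2$ and, for $n\geq2$,
\[
t_n\leq t_{n-1}/2,\qquad f_n\leq f_{n-1}/4,\qquad a_n<a_{n-1}.
\]
Put $b_n=\sum_{k\leq n}a_k\lambda_k$. Since $1/f_n\leq a_n\lambda_n<2/f_n$, we have
\begin{equation}\label{par}
\frac1{f_n}\leq b_n\leq\frac3{f_n},\qquad\sum_{k\leq n}\lambda_k\leq2\lambda_n .
\end{equation}
Let $N_n$ be independent Poisson processes with rates $\lambda_n$, and set
\[
Y_f(t)=\sum_{k\geq1}a_k(\lambda_kt-N_k(t)),\qquad Z_n(t)=\sum_{k>n}a_k(\lambda_kt-N_k(t)).
\]
The series converge in $L^2$, and $\EE[Z_n(t)^2]\leq2v_{n+1}t$. In the notation of the Introduction, $\phi=0$, $\psi(\zeta)=\zeta$ and $\nu=\sum_n\lambda_n\delta_{-a_n}$.

\begin{lemma}\label{lem:ell}
Let $Y$ be $Y_f$, or the sum of $Y_f$ and an independent square integrable L\'evy martingale without positive jumps. Then $Y$ is a driver and $\ell(t)\leq2e\,f(t)$ for $t\leq t_1$.
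\end{lemma}

\bproof The process has no positive jumps, and it has unbounded variation because $\sum a_n\lambda_n=\infty$. By (A4) it is a driver. Its Laplace exponent $\kappa$ satisfies, for all $n$ and all $z>0$,
\[
\kappa'(z)\geq a_n\lambda_n(1-e^{-a_nz})\geq\tfrac12\min(v_nz,1/f_n).
\]
Choose $z$ with $\kappa(z)=1/t$. By convexity, $z\geq1/(t\kappa'(z))$. So either $\kappa'(z)^2\geq v_n/(2t)$ or $\kappa'(z)\geq1/(2f_n)$. By (A1) and (A4),
\[
\ell(t)\leq e\,U^{1/t}(0)=\frac e{\kappa'(z)}\leq2e\max\big(\sqrt{t/v_n},\,f_n\big).
\]
Take $n\geq2$ with $t_n\leq t\leq t_{n-1}$. Then $f_n\leq f(t)$, and $\sqrt{t/v_n}=f(t_{n-1})\sqrt{t/t_{n-1}}\leq f(t)$.
\fproof

\begin{lemma}\label{lem:cover}
For every $y$ there are deterministic closed sets $A_n\subset[0,T]$ such that
\begin{itemize}
\item[(i)] $A_n$ is covered by at most $C/(v_nf_n^2)$ intervals of length $2n\sqrt{t_n}$;
\item[(ii)] almost surely, $\{t\leq T:Y_f(t)=y\}\subset A:=\bigcup_m\bigcap_{n\geq m}A_n$.
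\end{itemize}
\end{lemma}

\bproof Put $\epsilon_n=n\sqrt{v_{n+1}}$ and
\[
A_n=\{t\in[0,T]:\operatorname{dist}(y-b_nt,\,a_n\mathbb Z)\leq\epsilon_n\}.
\]
This set is covered by at most $Tb_n/a_n+2$ intervals of length $2\epsilon_n/b_n$. So (i) follows from \eqref{par}.

By Doob's inequality, $P(\sup_{t\leq T}|Z_n(t)|>\epsilon_n)\leq2T/n^2$. Almost surely, therefore, $\sup_{t\leq T}|Z_n(t)|\leq\epsilon_n$ for all large $n$. Since $a_1,\dots,a_n$ are multiples of $a_n$, we have $Y_f(t)-b_nt-Z_n(t)\in a_n\mathbb Z$ for all $t$. This gives (ii).
\fproof

Our second main result says that the hypothesis of Theorem \ref{thm:viable} cannot be weakened by any unbounded factor.

\begin{theorem}[Sharpness of the rate $t^{1/4}$]\label{thm:example}
Let $f$ be a regular gauge with
\[
\limsup_{t\to0}f(t)/t^{1/4}=\infty .
\]
Then there is a driver with bounded jumps and $\ell=O(f)$ which has a calendar for every level $y$. In the resulting markets there is a deterministic arbitrage, and $V(\theta)=\infty$ for every $\theta>0$.
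\end{theorem}

\bproof The monotone function $f(t)/\sqrt t$ is unbounded, so the construction above applies. Since $\liminf_{t\to0}\sqrt t/f(t)^2=0$, we may also require of $t_n$ that
\[
\frac{n\sqrt{t_n}}{v_nf_n^2}\leq\frac1n .
\]
By Lemma \ref{lem:cover}, the measure of $A_n$ tends to $0$, and $A$ is a calendar. Lemma \ref{lem:ell} gives $\ell=O(f)$.
\fproof

For example, $f(t)=t^{1/4}\ln(e^4/t)$ gives such a market with $D\geq1/4$. By Theorem \ref{thm:viable}, it has $D=1/4$ exactly.

\subsection{The size of the set of trading times}

Below the threshold, the forecast of the local time may be singular. We show that the delay nevertheless multiplies its H\"older exponent by four.

\begin{lemma}\label{lem:holder}
Let $Y$ be a driver with $\ell(t)=O(t^d)$, where $0<d<1/4$. For each $\tau>0$ there is a constant $C$ such that
\[
g(t+h,x)-g(t,x)\leq Ch^{4d}\qquad\text{for all }t\geq\tau,\ 0<h\leq1,\ x\in\RR .
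\]
\end{lemma}

\bproof If $\phi\neq0$, the densities of $Y(t)$ for $t\geq\tau$ are uniformly bounded, and the claim follows from \eqref{occ}. Let $\phi=0$. Now $\eta>1$, and Lemma \ref{lem:layers} gives, for $M\geq1$,
\begin{equation}\label{trunc}
\int_{|\xi|\leq M}e^{-\tau R(\xi)/2}d\xi\leq C+C\sum_{j\geq1}2^{-j}\min(M,2^{\eta j})\leq CM^{1-1/\eta}.
\end{equation}

Next we show that $|\Psi|$ is large wherever $R$ is small:
\begin{equation}\label{imag}
|\xi|\leq C\,(1+R(\xi))^{1/(4d)}\,(1+|\Psi(\xi)|)^{1-2d}.
\end{equation}
We may assume $|\xi|\geq1$. As in Pruitt \cite{P}, we split the jumps by size and put
\[
w^2=\int_{|\xi x|\leq1}x^2\,\Pi(dx),\qquad m=\Pi(|\xi x|>1),\qquad b=\int_{|\xi x|>1}x\,\Pi(dx).
\]
Write $R$ and $\Psi$ for their values at $\xi$. Then $w^2\xi^2\leq3R$ and $m\leq v\xi^2$. We use $\sin^2z\leq2(1-\cos z)$ and Cauchy--Schwarz on the large jumps, and $|z-\sin z|\leq z^2/6$ on the small ones. This gives
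\[
|\operatorname{Im}\Psi-b\xi|\leq\sqrt{2mR}+R/2,\qquad\text{so}\qquad|b\xi|\leq2|\Psi|+|\xi|\sqrt{2vR}.
\]
Put $Q=|\xi|+|\Psi|$, and let $s\leq Q^{-2}$. With probability at least $e^{-v}$ there is no large jump before time $s$. Independently, with probability at least $3/4$, the martingale of small jumps at time $s$ has modulus at most $2w/Q$. When both events occur,
\[
|Y(s)|\leq\frac{2w}Q+\frac{|b|}{Q^2}\leq\frac{C\sqrt{1+R}}{|\xi|Q}.
\]
Applying \eqref{small} with $t=Q^{-2}$, we get $|\xi|\leq C\sqrt{1+R}\;Q^{1-2d}$. If $|\Psi|\geq|\xi|$, this implies \eqref{imag} at once. Otherwise it gives $|\xi|^{2d}\leq C\sqrt{1+R}$, which also implies \eqref{imag}.

Now put $M=h^{-(1-2d)}$. Since $R\geq0$, we have $|1+h\Psi|\geq1$ and $h(1+|\Psi|)\leq2|1+h\Psi|$. So \eqref{imag} gives
\[
1+|\xi|/M\leq C(1+R)^{1/(4d)}|1+h\Psi|.
\]
Splitting into dyadic ranges and using \eqref{trunc}, we obtain for $t\geq\tau$
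\[
\int_\RR\Big|\frac{e^{-t\Psi}}{1+h\Psi}\Big|\,d\xi\leq C\int_\RR\frac{e^{-\tau R/2}}{1+|\xi|/M}\,d\xi\leq C\sum_{k\geq0}2^{-k}(2^kM)^{1-1/\eta}\leq Ch^{4d-1},
\]
because $(1-2d)(1-1/\eta)=1-4d$.

The function $e^{-t\Psi}/(1+h\Psi)$ is the characteristic function of $Y(t+h\mathbf e)$, where $\mathbf e$ is an independent standard exponential variable. So this random variable has a density bounded by $Ch^{4d-1}$. By \eqref{occ}, its law dominates $(eh)^{-1}\{g(t+h,x)-g(t,x)\}\,dx$. The claim follows for almost every $x$, and by continuity for every $x$.
\fproof

\begin{theorem}[Dimension of the trading times]\label{thm:dim}\mbox{}
\begin{itemize}
\item[(i)] Let $Y$ be any driver, $y\in\RR$, $\theta>0$ and $u\in\mathcal A_\theta$. If
\[
\dim\{t\leq T:u(t)\neq0\}<\min(4D,1)\quad\text{a.s.},
\]
then $X^u(T)=1$ a.s. In particular, $u$ is not an arbitrage.
\item[(ii)] For every $d\in(0,1/4)$ there is a driver with $D=d$ which has, for every level, a calendar of dimension exactly $4d$.
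\end{itemize}
\end{theorem}

\bproof (i) Let $0<d<\min(D,1/4)$. By Lemma \ref{lem:holder}, the measures $g(dt,x)$ vanish on the Borel subsets of $[\tau,\infty)$ whose $4d$-dimensional Hausdorff measure is zero. Since $\tau$ and $d$ are arbitrary, they vanish on all Borel sets of dimension less than $\min(4D,1)$. Lemma \ref{lem:proj}, applied on each interval $(k\theta,(k+1)\theta]$, now gives $\EE[\int_0^T|u|\,dL]=0$. Also $u=0$ almost everywhere, so \eqref{null} applies.

(ii) Take $Y=Y_f$ with $f(t)=t^d$. Then $D\geq d$ by Lemma \ref{lem:ell}. Let $\beta>4d$. Since $v_n\geq t_n^{1/n}$, the $\beta$th powers of the lengths in Lemma \ref{lem:cover}(i) sum to at most
\[
Cn^\beta\,t_n^{\beta/2-2d-1/n}\longrightarrow0 .
\]
Hence $\dim A\leq4d<1$, and $A$ is a calendar. As $1_A$ is an arbitrage, part (i) gives $\min(4D,1)\leq\dim A\leq4d$. Thus $D=d$ and $\dim A=4d$.
\fproof

\section{The value as the delay tends to 0}

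We return to the drivers of Theorem \ref{thm:viable}. Theorem 4.1 of \cite{AO} states that $V(\theta)\to\infty$ when $Y=B$ and $\int\gamma^2d\nu<\sigma^2$. The next result gives the exact asymptotics, and needs neither of these two conditions.

\begin{theorem}\label{thm:asymp}
Let $Y$ be a driver with $\ell(t)=O(t^{1/4})$, and let $y\neq0$. As $\theta\to0$,
\begin{equation}\label{asymp}
V(\theta)\sim\frac{\alpha^2}{2\sigma^2}\,\EE[L_T]\,\|p_\theta\|_2^2=\frac{\alpha^2}{4\pi\sigma^2}\,\EE[L_T]\int_\RR e^{-2\theta R(\xi)}d\xi .
\end{equation}
If $\ell(t)=O(t^d)$ with $1/4\leq d\leq1/2$, then $c\,\theta^{-1/2}\leq V(\theta)\leq C\theta^{-1/(4d)}$ for small $\theta$.
\end{theorem}

\bproof The equality in \eqref{asymp} is Plancherel's formula. Together with $R(\xi)\leq v\xi^2/2$, it gives $\|p_\theta\|_2^2\geq(4\pi v\theta)^{-1/2}$. For $\theta<T$, \eqref{occ} gives
\[
I(\theta):=\EE\Big[\int_0^T\Lambda^2dt\Big]=\int_0^\theta p_t(y)^2dt+\int_\RR p_\theta(x)^2\,g(T-\theta,y-x)\,dx .
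\]
By \eqref{density}, the first term is bounded and $\int_{|x|>\epsilon}p_\theta^2\,dx\leq C/\epsilon^2$. So the probability measures $p_\theta(x)^2dx/\|p_\theta\|_2^2$ concentrate at $0$. Since $g$ is jointly continuous and bounded on $[0,T]\times\RR$, we get $I(\theta)\sim\EE[L_T]\,\|p_\theta\|_2^2$.

The quantity $\EE[\int_0^T\Lambda\,dt]=\EE[L_T]$ does not depend on $\theta$. Hence \eqref{upper} gives $V(\theta)\leq\frac{\alpha^2}{2\sigma^2}I(\theta)+C$.

For the lower bound take $u(t)=\alpha\sigma^{-2}\Lambda(t^-)$. This portfolio is bounded, nonnegative and predictable for $\{\mathcal G_t\}$, so it lies in $\mathcal A_\theta$. By dominated convergence, $\Gamma(z)/z^2\to0$ as $z\to\infty$. So for each $\epsilon>0$ we have $\Gamma(z)\leq\epsilon z^2+C_\epsilon$ on $\RR_+$, and \eqref{perf} gives
\[
V(\theta)\geq\Big(\frac{\alpha^2}{2\sigma^2}-\frac{\epsilon\alpha^2}{\sigma^4}\Big)I(\theta)-C_\epsilon'.
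\]
This proves \eqref{asymp}. The last assertion follows from the lower bound on $\|p_\theta\|_2^2$ and from \eqref{density}.
\fproof

Finally we determine which rates are compatible with a given dimension. Put
\[
\rho=\limsup_{\theta\to0}\frac{\ln V(\theta)}{\ln(1/\theta)} .
\]

\begin{theorem}[The possible rates of blow-up]\label{thm:region}
Let $y\neq0$. Every driver with $D>1/4$ satisfies
\[
1-D\leq\rho\leq\frac1{4D}.
\]
Conversely, if $1/4<d\leq1/2$ and $1-d\leq\beta\leq1/(4d)$, there is a driver with $D=d$ and $\rho=\beta$.
\end{theorem}

\bproof The upper bound follows from Theorem \ref{thm:asymp} by letting $d$ increase to $D$. In particular $\rho<1$. If $\rho<\rho'<1$, then \eqref{asymp} gives $p_t(0)\leq\|p_{t/2}\|_2^2\leq Ct^{-\rho'}$ for small $t$. Hence $\ell(t)=\int_0^tp_s(0)\,ds=O(t^{1-\rho'})$, which proves the lower bound.

For the converse, Brownian motion settles the case $d=1/2$. Let $d<1/2$, so that $1/2<\beta<1$. Take $f(t)=t^d$ in Section \ref{sec:constr}, and put $Y=Y_f+W$. Here $W$ is an independent pure jump L\'evy martingale with L\'evy measure $|x|^{-1-1/\beta}1_{(-1,0)}(x)\,dx$. Splitting its jumps at size $t^\beta$ gives $\EE|W(t)|\leq Ct^\beta$ for $t\leq1$.

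By Lemma \ref{lem:ell}, $Y$ is a driver with $\ell(t)=O(t^d)$. By \eqref{par} and $\beta\geq1-d$,
\[
\EE|Y(t_n)|\leq2b_nt_n+\sqrt{2v_{n+1}t_n}+Ct_n^\beta\leq Ct_n^{1-d}.
\]
So \eqref{mean} gives $\ell(t_n)\geq ct_n^d$, and $D=d$.

The jumps of $W$ of size below $1/|\xi|$ give $R(\xi)\geq c|\xi|^{1/\beta}$ for $|\xi|\geq1$. By \eqref{asymp}, $\rho\leq\beta$.

For the opposite inequality put $\theta_n=1/\lambda_n$. Then $v_nt_n^{2d}/4<\theta_n\leq v_nt_n^{2d}$. Since $t_n^{1/n}\leq v_n\leq1$, we get $\theta_n=t_n^{2d+o(1)}$ and $v_{n+1}\theta_n\leq t_n$. As $\beta\leq1/(4d)$,
\[
h_n:=\EE|Z_n(\theta_n)+W(\theta_n)|\leq\sqrt{2t_n}+C\theta_n^\beta\leq\theta_n^{\beta-o(1)} .
\]
By \eqref{par}, with probability at least $e^{-2}$ none of $N_1,\dots,N_n$ jumps before time $\theta_n$. This event is independent of $Z_n$ and $W$, so
\[
P\big(|Y(\theta_n)-b_n\theta_n|\leq2h_n\big)\geq e^{-2}/2 .
\]
The Cauchy--Schwarz inequality gives $\|p_{\theta_n}\|_2^2\geq c/h_n\geq\theta_n^{-\beta+o(1)}$. By \eqref{asymp}, $\rho\geq\beta$.
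\fproof

\section{Appendix}

We state here the known results on L\'evy processes which were used above. In (A1)--(A3), $Y$ is a driver.

\begin{itemize}
\item[(A1)] For each $x$ the limit
\[
L_t(x)=\lim_{\epsilon\to0}\frac1{2\epsilon}\int_0^t1_{\{|Y(s)-x|<\epsilon\}}\,ds
\]
exists in $L^2(P)$. It defines a continuous additive functional, and $dL_t(x)$ is carried by $\{t:Y(t)=x\}$. For $q>0$ the function $U^q(x)=\EE[\int_0^\infty e^{-qt}dL_t(x)]$ is bounded and continuous, and it is a density of the measure $\int_0^\infty e^{-qt}P(Y(t)\in dx)\,dt$. See Bertoin \cite[Sections II.5 and V.1]{B}.

\item[(A2)] The inverse of $L(0)$ is a subordinator with Laplace exponent $1/U^q(0)$ and renewal function $\ell$. The ratio $\ell(t)/U^{1/t}(0)$ is bounded above and away from $0$. Almost surely,
\[
\dim\{t\geq0:Y(t)=0\}=\liminf_{q\to\infty}\frac{\ln(1/U^q(0))}{\ln q}=D .
\]
See \cite[Chapters III and V]{B}. We use this only to interpret $D$.

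\item[(A3)] Since $Y$ has unbounded variation, the support of the law of $Y(t)$ is $\RR$ for every $t>0$. See \cite[Theorem 24.10]{S}.

\item[(A4)] Let $Y$ be a L\'evy martingale of unbounded variation without positive jumps. Then $0$ is regular for itself. The Laplace exponent
\[
\kappa(z)=\ln\EE[e^{zY(1)}]=\tfrac12\phi^2z^2+\int(e^{zx}-1-zx)\,\Pi(dx)
\]
is a convex increasing bijection of $\RR_+$, and $U^q(0)=1/\kappa'(z)$ when $q=\kappa(z)>0$. See \cite[Corollary VII.5]{B} and Kyprianou \cite[Chapter 8]{Ky}.
\end{itemize}

\end{document}
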